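# From Independence to Rank: Optimal Anchor-Based Causal Effect Identification from Data with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cause of the treatment can serve as an anchor: if it is independent of the outcome given the treatment and some pretreatment covariates, those covariates form an adjustment set. This test gives no answer when a hidden confounder cannot be adjusted away. We show that it is the rank-one case of a rank test that remains informative under such confounding. The rank test needs no causal graph and no exclusion restriction, and only the treatment assignment has to be generic. It returns a set containing the average causal effect. In every algebraic family of models, once the anchor has enough levels, no procedure with the same guarantee returns a smaller set. When the anchor is an instrument, we determine exactly when the set is a single point. In particular, $s+2$ levels generically identify the effect under a hidden confounder with $s$ states if the outcome has at least $s$ values, and this number of levels cannot be lowered.

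## I. Introduction

Estimating a causal effect from observational data usually requires assumptions about the causal graph. The graph is seldom known, and with hidden variables the data determine it only in part. It is therefore useful to have a test that certifies an estimate directly.

Entner et al. [1] and Cheng et al. [2] gave such a test for a treatment $W$ and an outcome $Y$. The main theorem of [2] uses an anchor $Q$, called a Cause Or Spouse of the treatment Only (COSO) variable. It characterises adjustment sets $\mathbf Z$ by the independence $Q\perp Y\mid \mathbf Z,W$. Shah et al. [3] proved the equivalence for any known parent of the treatment when the covariates are pretreatment. Later work made the search local and complete [4], removed the pretreatment assumption [5], and allowed cycles [6]. Testable conditions are also known for front-door formulas [7], [8], and IDP [9] is complete for identification from a partial ancestral graph (PAG).

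These methods, summarised in Table I, can only return effects that are identifiable in the true graph. Hence none applies to the graph $Q\to W\to Y$ with a hidden cause of $W$ and $Y$ [10], [11]. They also rely on a form of faithfulness.

**Table I. Data-driven methods that allow hidden variables.**

| Constraint tested | Methods | Unique effect with both $W\to Y$ and a hidden confounder of $W,Y$ |
|---|---|---|
| Conditional independence | [1]–[6], [8], [9] | No |
| Verma constraint | [7] | No |
| Rank across anchor levels | This paper | Yes (Theorems 4 and 5) |

Our starting point is that $Q\perp Y\mid\mathbf Z,W$ says that certain matrices, with one column per level of $Q$, have rank one. We show that any linear dependence among such columns extends to the interventional distributions. The contributions are as follows.

- We extend the anchor theorem from rank one to every rank, and from conditional probabilities to all polynomial features (Theorem 1). The anchor may affect the outcome, and all mechanisms other than the treatment assignment may be unfaithful.
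- We derive a set that contains the average causal effect (Theorem 2). Our main result is that, with enough anchor levels, this set is the smallest possible (Theorem 3).
- For an anchor that is an instrument, we give a necessary and sufficient condition for a unique answer (Theorem 4) and a sharp threshold on the number of levels (Theorem 5).

All results concern population distributions of categorical variables.

## II. Preliminaries and Background

### A. Basic definitions and assumptions

The data come from a causal DAG with hidden variables, and all variables take finitely many values. The treatment $W$ is binary and $Y$ is numerical. The anchor $Q$ is an observed parent of $W$ with levels $1,\dots,k$, where $k\ge2$. It may be a vector of several parents.

Let $O$, with values in $\mathcal O$, be the vector of all observed variables other than $Q$ and $W$. It contains $Y$ and may contain post-treatment variables. For $v\in\mathbb R^{\mathcal O}$, write $|v|=\sum_o v(o)$ and $\langle y,v\rangle=\sum_o y(o)v(o)$, where $y(o)$ is the $Y$-coordinate of $o$.

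Let $U$, with values in $\mathcal U$, be the vector of all parents of $W$ other than $Q$, observed or hidden.

**Definition 1 (Background and assignment).** The *background* at level $q$ consists of
$$\pi_q(u)=P(u\mid q),\qquad r_{q,w}(u)=P(O=\cdot\mid do(w),q,u)\in\mathbb R^{\mathcal O}.$$
The *assignment* at level $q$ is $p_q(u)=P(W=1\mid q,u)\in(0,1)$.

The background does not depend on the assignment. "Almost every assignment" refers to Lebesgue measure on $(p_1,\dots,p_k)$.

A *table* is a pair $T=(T_0,T_1)$ of vectors in $\mathbb R^{\mathcal O}$ with $|T_0|+|T_1|=1$. It is *positive* if all its entries are. By the truncated factorisation [10], the distribution of $(W,O)$ given $Q=q$ is the table
$$T^q=\Big(\sum_u\pi_q(u)(1-p_q(u))\,r_{q,0}(u),\ \ \sum_u\pi_q(u)p_q(u)\,r_{q,1}(u)\Big).\tag{1}$$
We assume these tables are positive, write $\mathbf T=(T^1,\dots,T^k)$, and treat the weights $P(q)>0$ as fixed. With $R^q_w=\sum_u\pi_q(u)r_{q,w}(u)$, the average causal effect is
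$$ACE=\sum_qP(q)\,\langle y,R^q_1-R^q_0\rangle .$$

Let $\Lambda_q$ be the affine space traced by (1) as $p_q$ ranges over $\mathbb R^{\mathcal U}$. Taking $p_q\equiv0$ and $p_q\equiv1$ shows that it contains the *interventional tables* $(R^q_0,0)$ and $(0,R^q_1)$.

We use three standard facts [12], [13]. A subset of an $n$-dimensional variety or manifold is *null* if its $n$-dimensional measure is zero.

- **(F1)** A nonzero real polynomial vanishes only on a null set.
- **(F2)** A set defined from polynomial inequalities by Boolean operations and real quantifiers is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a subset $E$ of a smooth semialgebraic manifold is $C^1$ on a set $E'\subseteq E$ that is open in the manifold, with $E\setminus E'$ null.
- **(F3)** The nonsingular points of an irreducible real variety form a smooth manifold, open in the variety, with null complement. The Zariski closure $\mathcal V$ of the image of a rational map on an open Euclidean set is irreducible. The map is almost everywhere a submersion into the nonsingular part of $\mathcal V$, so preimages of null subsets of $\mathcal V$ are null.

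### B. Confounding adjustment

**Definition 2 (Adjustment set).** A set $\mathbf Z$ of covariates in $O$ that are non-descendants of $W$ is an *adjustment set* if $P(y\mid w,\mathbf z)=P(y\mid do(w),\mathbf z)$ for all $y,w,\mathbf z$ under every assignment.

Every back-door set of covariates in $O$ has this property [10]. It implies $P(y\mid do(w))=\sum_{\mathbf z}P(y\mid w,\mathbf z)P(\mathbf z)$.

Theorem 1 of [2] takes $Q$ to be a parent or spouse of $W$ in the PAG, and neither a parent nor a spouse of $Y$. It states that a set $\mathbf Z$ avoiding $Q$ and the forbidden set is an adjustment set if and only if $Q\perp Y\mid\mathbf Z,W$.

For spouses, the "only if" part can fail. In the graph with $B\to W\to Y$ and $W\leftrightarrow Q\leftarrow A\to Y$, the empty set is an adjustment set, but $Q$ and $Y$ are m-connected given $W$. We therefore work with a parent, and treat the "if" part for spouses in Proposition 1.

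## III. Causal Effect Identification from Rank Constraints

This section gives the problem setting, then the theorems, and then the algorithm.

### A. Problem setting

The analyst knows $\mathbf T$, the weights $P(q)$, and that $Q$ is a parent of $W$. The analyst may also know a set $\mathbf N$ of covariates in $O$ that are non-descendants of $W$. This set may be empty.

The only restriction on a background, besides positivity of the tables, is then that $r_{q,0}(u)$ and $r_{q,1}(u)$ have the same $\mathbf N$-marginal. Every such background arises from a DAG: generate $Q$, then a hidden $U$, then $\mathbf N$ and $W$, then the rest of $O$.

**Definition 3 (Valid procedure).** A *procedure* $\Psi$ maps each $k$-tuple of positive tables to a closed subset of $\mathbb R$, such that $\{\mathbf T:\Psi(\mathbf T)\cap J\ne\emptyset\}$ is Borel for every open interval $J$. It is *valid* if, for every background with any finite $\mathcal U$, we have $ACE\in\Psi(\mathbf T)$ for almost every assignment.

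A valid procedure must thus tolerate arbitrary cancellations among the mechanisms of the outcome and covariates. It may only disregard coincidences that depend on the particular assignment.

**Definition 4 (Redundant level).** A *feature* is a polynomial map $f$ from tables to a Euclidean space, chosen without reference to the data. Put
$$E_q^f=\operatorname{span}\{f(T^{q'}):q'\ne q\}.$$
Level $q$ is *$f$-redundant* if $f(T^q)\in E^f_q$.

Equivalently, deleting column $q$ does not lower the rank of the matrix $[f(T^1)\cdots f(T^k)]$.

### B. The theorems

**Theorem 1 (Rank test).** Fix a background and a feature $f$. For almost every assignment, a level $q$ is $f$-redundant if and only if
$$f(T)\in E^f_q\quad\text{for all }T\in\Lambda_q.\tag{2}$$
In particular, the features of both interventional tables of a redundant level lie in $E_q^f$.

*Proof.* Condition (2) implies redundancy because $T^q\in\Lambda_q$.

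For the converse, fix $p_{q'}$ for all $q'\ne q$. This fixes $E^f_q$. The image of $f(T^q)$ in the quotient by $E^f_q$ is a polynomial function of $p_q$. If this function is identically zero, (2) holds. Otherwise, by (F1), level $q$ is redundant only for a null set of $p_q$.

The set of assignments for which $q$ is redundant and (2) fails is semialgebraic, and all its sections in $p_q$ are null. By Fubini's theorem it is null. ∎

Rank one recovers the anchor theorem of [2], [3] for a parent anchor, with no faithfulness required of the background.

**Corollary 1.** Fix a background and $\mathbf Z\subseteq\mathbf N$. For almost every assignment, $\mathbf Z$ is an adjustment set if and only if $Q\perp Y\mid\mathbf Z,W$.

*Proof.* For each $w,\mathbf z$, use the linear feature $f(T)=(T_w(\mathbf z,y))_y$, where the other coordinates of $O$ are summed out. If the independence holds, every level is redundant and $E_q^f$ is spanned by $g=P(Y=\cdot\mid w,\mathbf z)$. By Theorem 1, $f(T)$ is proportional to $g$ for all $q$ and all $T\in\Lambda_q$. Averaging over $q$ shows that $g$ equals $P(\cdot\mid do(w),\mathbf z)$, and also equals $P(\cdot\mid w,\mathbf z)$ under every assignment.

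Conversely, let $\mathbf Z$ be an adjustment set. Keep $p_q$, and let the probability of $W=w$ tend to zero at all other levels. Definition 2 gives $P(y\mid w,\mathbf z,q)=P(y\mid do(w),\mathbf z)$ in the limit, and the right side does not depend on $q$. ∎

At rank one, the anchor need not be a parent. The next statement covers spouses and the witnesses of [1], with relevance required in the stratum considered.

**Proposition 1.** Let $Q$ and $\mathbf Z$ be any observed non-descendants of $W$, and let the observed distribution be positive. Fix all mechanisms except that of $W$. For almost every mechanism of $W$, if $Q\perp Y\mid \mathbf Z=\mathbf z,W=w$ and $P(Q\mid\mathbf z,w)\ne P(Q\mid\mathbf z)$, then $P(y\mid w,\mathbf z)=P(y\mid do(w),\mathbf z)$.

*Proof.* The matrix $A=(P(q,y,\mathbf z,w))_{q,y}$ is affine in the mechanism of $W$. By (F1), outside a null set, if its $2\times2$ minors vanish then they vanish for all mechanisms. The mechanism that always assigns $w$ gives $A'=(P(q,y,\mathbf z\mid do(w)))_{q,y}$. So $A$, $A'$ and $(A+A')/2$ all have rank one.

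Two rank-one matrices whose sum has rank one have proportional left factors or proportional right factors. The left factors are the distinct distributions $P(Q\mid\mathbf z,w)$ and $P(Q\mid \mathbf z)$. Hence the right factors $P(Y\mid w,\mathbf z)$ and $P(Y\mid do(w),\mathbf z)$ agree. ∎

To use higher ranks, we need to describe the unobserved counterpart of a table.

**Definition 5 (Completion).** A *completion* of a positive table $T$ is a pair $C=(C_0,C_1)$ of positive vectors such that $C_1$ has the same mass and $\mathbf N$-marginal as $T_0$, and $C_0$ has the same mass and $\mathbf N$-marginal as $T_1$. Its *effect* is
$$\tau(T,C)=\langle y,\,T_1+C_1-T_0-C_0\rangle .$$
Its *plane* $\Pi(T,C)$ is the set of tables
$$\big((1-a)T_0+bC_0,\ \ (1-b)T_1+aC_1\big),\qquad a,b\in\mathbb R.\tag{3}$$

Here $C_1$ describes the untreated units had they been treated, and $C_0$ describes the reverse. Table (3) results from switching a fraction $a$ of the untreated and a fraction $b$ of the treated.

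**Lemma 1.**

(i) For every background and assignment, $T^q$ has a completion whose plane lies in $\Lambda_q$ and whose effect is $\langle y,R_1^q-R_0^q\rangle$.

(ii) Let $C$ be a completion of $T$. There is a single-level background with $\mathcal U=\{0,1\}$, with effect $\tau(T,C)$ and with $\Lambda\subseteq\Pi(T,C)$, that produces $T$ under some assignment. Near any given $(T,C)$, this background and assignment can be chosen smoothly in $(T,C)$.

*Proof.* (i) Dropping the index $q$, put
$$C_0=\sum_u\pi(u)p(u)r_0(u),\qquad C_1=\sum_u\pi(u)(1-p(u))r_1(u).$$
These vectors are positive because $T$ is positive and $0<p<1$. They have the required marginals, and $T_w+C_w=R_w$. Table (3) is (1) evaluated at $(1-b)p+a(1-p)$.

(ii) Define two pairs of distributions, each indexed by $w\in\{0,1\}$:
$$\rho^0=(T_0,C_1)/|T_0|,\qquad \rho^1=(C_0,T_1)/|T_1|.$$
For $u\in\{0,1\}$, let
$$(r_0(u),r_1(u))=\rho^u+\varepsilon(\rho^u-\rho^{1-u}),$$
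where $\varepsilon>0$ is small enough to keep all entries positive. Then $r_0(u)$ and $r_1(u)$ are distributions with equal $\mathbf N$-marginals. With $\gamma=\varepsilon/(1+2\varepsilon)$,
$$\rho^j_w=(1-\gamma)\,r_w(j)+\gamma\, r_w(1-j).$$

Define $\pi$ and $p$ by the joint distribution with $P(W=j)=|T_j|$ and $P(U=j\mid W=j)=1-\gamma$. Then $0<p<1$. Component $w$ of the resulting table is $|T_w|\rho^w_w=T_w$. Also $R_w=\sum_j|T_j|\rho^j_w=T_w+C_w$, which gives the stated effect.

The directions of $\Lambda$ are spanned by the vectors $(-r_0(u),r_1(u))$. These are linear combinations of $(-T_0,C_1)$ and $(-C_0,T_1)$, which span the directions of (3). So $\Lambda\subseteq\Pi(T,C)$. The same $\varepsilon$ works on a neighbourhood of $(T,C)$, which gives smoothness. ∎

For sets of tables $\mathcal V_1,\dots,\mathcal V_k$, let $B(\mathbf T;\mathcal V_1,\dots,\mathcal V_k)$ be the closure of
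$$\Big\{\sum_qP(q)\,\tau(T^q,C^q)\ :\ C^q\text{ completes }T^q\text{ and }\Pi(T^q,C^q)\subseteq\mathcal V_q\text{ for all }q\Big\}.\tag{4}$$
We write $B(\mathbf T;\mathcal V)$ when all the sets equal $\mathcal V$.

Given a finite collection $\mathcal F$ of features, define
$$\widehat{\mathcal V}_q=\{T: f(T)\in E^f_q\text{ for every }f\in\mathcal F\text{ such that }q\text{ is }f\text{-redundant}\}.$$
The proposed procedure is $B_{\mathcal F}(\mathbf T)=B(\mathbf T;\widehat{\mathcal V}_1,\dots,\widehat{\mathcal V}_k)$.

**Theorem 2 (Validity).** For every finite $\mathcal F$, the procedure $B_{\mathcal F}$ is valid.

*Proof.* Measurability follows from (F2). Fix a background. By Theorem 1, for almost every assignment we have $\Lambda_q\subseteq\widehat{\mathcal V}_q$ for all $q$. The completions of Lemma 1(i) are then admitted in (4), and they give $ACE$. ∎

We next show that nothing more can be extracted from the data. It is not enough to exhibit two models with the same tables, since a valid procedure may fail on a null set of assignments for each background. The following lemma overcomes this by varying the alternative background smoothly with the data.

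**Lemma 2.** Let $\mathcal V$ be an irreducible real variety of tables, and let $\Psi$ be valid. Then $B(\mathbf T;\mathcal V)\subseteq\Psi(\mathbf T)$ for almost every positive $\mathbf T\in\mathcal V^k$.

*Proof.* Let $\mathcal M$ be the manifold of positive tuples of nonsingular points of $\mathcal V$. Fix an open interval $J$ with rational endpoints, and put
$$E_J=\{\mathbf T\in\mathcal M:B(\mathbf T;\mathcal V)\cap J\neq\emptyset\},\qquad F_J=\{\mathbf T\in\mathcal M:\Psi(\mathbf T)\cap J=\emptyset\}.$$
We claim that $E_J\cap F_J$ is null.

Since $J$ is open, each $\mathbf T\in E_J$ has completions admitted in (4) whose weighted effect lies in $J$. By (F2), we can select such completions as a $C^1$ function of $\mathbf T$ on an open set $E'\subseteq E_J$ with $E_J\setminus E'$ null.

Fix $\mathbf T^*\in E'$ and apply Lemma 1(ii) at every level. For $\mathbf T$ near $\mathbf T^*$, we obtain a background $S(\mathbf T)$ and an assignment $p(\mathbf T)$, both $C^1$ in $\mathbf T$. Let $\Phi(\mathbf T,p)$ be the tuple of tables produced by $S(\mathbf T)$ under an assignment $p\in(0,1)^{2k}$. Then:

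1. the ACE of $S(\mathbf T)$ lies in $J$ and does not depend on $p$;
2. $\Phi(\mathbf T,p)\in\mathcal V^k$ for all $p$, because the selected planes lie in $\mathcal V$;
3. $\Phi(\mathbf T,p(\mathbf T))=\mathbf T$.

By items 2 and 3, $\Phi$ maps a neighbourhood of $(\mathbf T^*,p(\mathbf T^*))$ into $\mathcal M$. Differentiating item 3 shows that $\Phi$ is a submersion on a possibly smaller neighbourhood.

By item 1 and validity, for each $\mathbf T$ the set of $p$ with $\Phi(\mathbf T,p)\in F_J$ is null. Since $F_J$ is Borel, Fubini's theorem shows that $\Phi^{-1}(F_J)$ is null. A submersion is a projection in suitable local coordinates, so $F_J$ is null near $\mathbf T^*$. Countably many such neighbourhoods cover $E'$, and the claim follows.

Take the union of these null sets over all $J$. For every $\mathbf T\in\mathcal M$ outside it, each rational interval that meets $B(\mathbf T;\mathcal V)$ also meets $\Psi(\mathbf T)$. As $\Psi(\mathbf T)$ is closed, it contains $B(\mathbf T;\mathcal V)$. ∎

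**Definition 6 (Algebraic family).** An *algebraic family* is a single-level background $(\pi(\theta),r(\theta))$ that is a rational function, with real coefficients, of a parameter $\theta$ in an open Euclidean set. Constant families are allowed. A model from the family has a separate parameter $\theta_q$ and assignment $p_q$ at each level. The *variety* of the family is the Zariski closure of all tables it produces.

This covers every causal DAG in which $Q$ is a root and a parent of $W$. Fix arbitrary positive mechanisms for the variables that are not children of $Q$. Let $\theta$ list the mechanisms, at one level, of the children of $Q$ other than $W$. These children may include mediators, hidden confounders and the outcome. Rationally parametrised restrictions on their mechanisms are covered as well.

Let $f_D$ be the feature that lists all monomials of degree at most $D$ in the entries of a table.

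**Theorem 3 (Optimality).** Take any algebraic family. Let its variety $\mathcal V$ be defined by polynomials of degree at most $D$, where $D\ge 1$, and let $h=\dim\operatorname{span}f_D(\mathcal V)$. Suppose that $f_D\in\mathcal F$ and $k\ge h+1$. Then, for every valid procedure $\Psi$ and almost every $(\theta_q,p_q)_{q\le k}$,
$$B_{\mathcal F}(\mathbf T)=B(\mathbf T;\mathcal V)\subseteq\Psi(\mathbf T).$$
In particular, if $\Psi$ returns a unique effect, so does $B_{\mathcal F}$.

*Proof.* Let $E=\operatorname{span}f_D(\mathcal V)$. Given fewer than $h$ vectors in $E$, choose a linear functional $\ell$ that vanishes on them but not on $E$. The polynomial $\ell\circ f_D$ does not vanish identically on $\mathcal V$, so it is a nonzero rational function of $(\theta,p)$. By (F1), the feature vector of a further level lies outside their span almost everywhere.

By induction and Fubini's theorem, almost everywhere any $h$ of the vectors $f_D(T^q)$ span $E$. Since $k\ge h+1$, every level is then $f_D$-redundant and $E_q^{f_D}=E$.

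Each defining polynomial of $\mathcal V$ has the form $\ell\circ f_D$ with $\ell$ vanishing on $E$. So $f_D(T)\in E$ implies $T\in\mathcal V$. Hence $\widehat{\mathcal V}_q\subseteq\mathcal V$, and $B_{\mathcal F}(\mathbf T)\subseteq B(\mathbf T;\mathcal V)$.

By Lemma 2 and (F3), $B(\mathbf T;\mathcal V)\subseteq\Psi(\mathbf T)$ for almost all parameters. By Theorem 2 this also applies to $\Psi=B_{\mathcal F}$, which gives the equality. ∎

The analyst does not need to know the family or its degree. The variety contains a line, so $h\ge D+1$, and $k\geq h+1$ forces $D<k$. The single choice $\mathcal F=\{f_1,\dots,f_k\}$ is therefore optimal for all families with $k\ge h+1$ at once.

We now make the answer explicit in an important case. Call $Q$ an *instrument* if all levels have the same background $(\pi,r)$. We discard states with $\pi(u)=0$ and put
$$\mathcal D=\operatorname{span}\{(-r_0(u),r_1(u)):u\in\mathcal U\},\qquad d=\dim\mathcal D .$$
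Note that $d\le\min(\#\mathcal U,\,2\#\mathcal O-1)$.

**Theorem 4 (Uniqueness).** Let $Q$ be an instrument with $k\ge d+2$ levels, and let $\mathcal F=\{f_1\}$. For almost every assignment, $B_{\mathcal F}(\mathbf T)$ is an interval, and it is optimal in the sense of Theorem 3. It equals $\{ACE\}$ if and only if there are functions $\beta_0,\beta_1$ on $\mathcal O$ such that
$$\mathbf E[Y\mid do(w),u]=\mathbf E[\beta_w(O)\mid do(1-w),u]\qquad\text{for all }u\text{ and }w.\tag{5}$$
In that case, for each $w$ there are real weights $c_q$ with $\sum_qc_q=1$ and $\sum_qc_qT^q_{1-w}=0$, and all such weights satisfy
$$\mathbf E[Y\mid do(w)]=\sum_qc_q\,\langle y,T^q_w\rangle.\tag{6}$$

*Proof.* The variety of the constant family is the affine space $\Lambda=(R_0,0)+\mathcal D$. Thus $D=1$ and $h=d+1$, and Theorem 3 gives $B_{\mathcal F}(\mathbf T)=B(\mathbf T;\Lambda)$ and optimality.

For $T\in\Lambda$, the plane of a completion lies in $\Lambda$ exactly when $(-T_0,C_1)\in\mathcal D$ and $(-C_0,T_1)\in\mathcal D$. These two conditions imply the mass and marginal conditions of Definition 5. Put
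$$K_w=\Big\{\sum_ux_u\,r_w(u)\ :\ x\in\mathbb R^{\mathcal U},\ \sum_ux_u\,r_{1-w}(u)=0\Big\},$$
and let $C^*$ be the completion of Lemma 1(i). The admitted completions are exactly the positive pairs with $C_0\in C_0^*+K_0$ and $C_1\in C_1^*+K_1$.

This set is convex, so the output is an interval. As $C^*$ is positive, the interval is a point exactly when $\langle y,\cdot\rangle$ vanishes on $K_0$ and on $K_1$.

Vanishing on $K_w$ means that the vector $(\langle y,r_w(u)\rangle)_u$ annihilates the kernel of the matrix with columns $r_{1-w}(u)$. Equivalently, it lies in the row space of that matrix, which is (5).

Finally, the proof of Theorem 3 shows that the tables $T^q$ affinely span $\Lambda$. Since $\Lambda$ contains the interventional tables, the weights exist. For any such weights, $\sum_qc_qT^q_w-R_w\in K_w$, which gives (6). ∎

Condition (5) says that the missing outcome can be imputed without bias. It holds in each of the following cases.

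- An adjustment set $\mathbf Z$ exists. Take $\beta_w=\mathbf E[Y\mid w,\mathbf Z]$.
- A front-door mediator $M$ gives $P(m,y\mid do(w),u)=P(m\mid w)P(y\mid m,u)$. Take $\beta_w=Y\,P(M\mid w)/P(M\mid 1-w)$.
- The mean effect is the same number $\delta$ for every $u$. Take $\beta_1=Y+\delta$ and $\beta_0=Y-\delta$.
- For each $w$, the distributions $r_w(u)$, $u\in\mathcal U$, are linearly independent.

The procedure is not told which case applies, or that $Q$ is an instrument. The last case lies beyond identification from the graph, and it shows that the number of levels in Theorems 3 and 4 cannot be lowered in general.

**Theorem 5 (Threshold).** Consider the graph $Q\to W\to Y$, $W\leftarrow U\to Y$, where $U$ is hidden and has $s\ge2$ states.

(i) If $Y$ has at least $s$ values and $k\ge s+2$, then $B_{\{f_1\}}(\mathbf T)=\{ACE\}$ for almost all parameters.

(ii) If $Y$ has $s$ values and $k\le s+1$, then the output of any valid procedure contains Manski's no-assumption interval [14] for almost all parameters.

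*Proof.* Let $r_w$ denote the matrix with columns $r_w(u)$.

(i) For almost all parameters, $r_0$ and $r_1$ have rank $s$. Then $d=s$ and (5) holds, so Theorem 4 applies.

(ii) Let $\mathcal A$ be the affine space of all tables. We show that the tuples produced by this graph contain an open subset of $\mathcal A^k$. By projection, it suffices to take $k=s+1$.

Choose positive parameters with $r_0,r_1$ invertible and $p_1,\dots,p_{s+1}$ affinely independent. With $v_q(u)=\pi(u)(1-p_q(u))$, equation (1) reads
$$T^q_0=r_0v_q,\qquad T^q_1=r_1(\pi-v_q).$$

Let $\widetilde{\mathbf T}\in\mathcal A^k$ be close to $\mathbf T$, and put $\tilde v_q=r_0^{-1}\widetilde T^q_0$. These $s+1$ points of $\mathbb R^s$ are affinely independent, so a unique affine map $g$ sends each $\tilde v_q$ to $\widetilde T^q_1$. This map is close to $v\mapsto r_1(\pi-v)$. Hence $g(v)=\tilde r_1(\tilde\pi-v)$ for some positive $\tilde r_1$ and $\tilde\pi$ close to $r_1$ and $\pi$.

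The identity $|g(v)|=1-|v|$ holds at every $\tilde v_q$, and hence for all $v$. So the columns of $\tilde r_1$ and the vector $\tilde\pi$ each sum to one. Also $\tilde p_q(u)=1-\tilde v_q(u)/\tilde\pi(u)$ lies in $(0,1)$. The parameters $(\tilde\pi,r_0,\tilde r_1,\tilde p)$ therefore produce $\widetilde{\mathbf T}$.

By (F3), null subsets of $\mathcal A^k$ have null preimages in the parameter space. Lemma 2 with $\mathcal V=\mathcal A$ now gives $B(\mathbf T;\mathcal A)\subseteq\Psi(\mathbf T)$ for almost all parameters. In $B(\mathbf T;\mathcal A)$ the completions are restricted only by their masses, so this set is Manski's interval. ∎

### C. The proposed algorithm

**Algorithm 1: Anchor Rank Bounding**

**Input:** tables $\mathbf T$, weights $P(q)$, the set $\mathbf N$, features $\mathcal F$.
**Output:** $B_{\mathcal F}(\mathbf T)$.

1. For each $f\in\mathcal F$ and each level $q$, test whether $q$ is $f$-redundant.
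2. If it is, compute a basis of the functionals $\ell$ that vanish on $E_q^f$, and record the equations $\ell(f(T))=0$ for level $q$.
3. Substitute (3) into the recorded equations, and require every coefficient of the resulting polynomials in $(a,b)$ to vanish.
4. Return the closure of the range of $\sum_qP(q)\tau(T^q,C^q)$ over completions that satisfy these equations.

By Theorem 2, a single returned value is the true ACE for almost every assignment. An empty output shows that the assignment is not generic.

**Complexity analysis.** With $\mathcal F=\{f_1\}$, steps 1–3 are Gaussian elimination. Step 4 is a feasibility check and two linear programs per level. The cost is polynomial in $k$, $\#\mathcal O$ and the input length, and there is no search over graphs or covariate subsets. However, $\#\mathcal O$ grows exponentially with the number of covariates retained. For nonlinear features, step 4 is a quantifier elimination problem, and we claim no polynomial bound.

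## IV. Worked Examples

We illustrate the results by exact calculations and report no experiments.

### A. A hidden confounder with no adjustment set

Take the graph of Theorem 5 with binary $Y$ and uniform binary $U$. Let $P(Y=1\mid do(0),u)=(0.2,0.6)$ and $P(Y=1\mid do(1),u)=(0.3,0.9)$, so that $ACE=0.2$. Table II gives the observed tables for four levels.

**Table II. Values of $P(w,y\mid q)$. The assignments are not observed.**

| $q$ | $p_q$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|---|
| 1 | (0.2, 0.4) | 0.44 | 0.26 | 0.09 | 0.21 |
| 2 | (0.2, 0.8) | 0.36 | 0.14 | 0.11 | 0.39 |
| 3 | (0.6, 0.8) | 0.20 | 0.10 | 0.25 | 0.45 |
| 4 | (0.6, 0.4) | 0.28 | 0.22 | 0.23 | 0.27 |

The test $Q\perp Y\mid W$ fails. The Wald ratios also disagree: levels 1 and 2 give 0.3, while levels 1 and 4 give 0.1.

However, $T^1+T^3=T^2+T^4$, so every level is $f_1$-redundant. The affine hull of the tables contains exactly one fully treated table and one fully untreated table:
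$$-\tfrac12T^1-\tfrac12T^2+2T^3=(0,\,0,\,0.4,\,0.6),\qquad 2T^1-\tfrac12T^2-\tfrac12T^3=(0.6,\,0.4,\,0,\,0).$$
Algorithm 1 returns $0.6-0.4=0.2$.

### B. An anchor that affects the outcome

Suppose the crude difference in mean outcome between treated and untreated units is the same number $\delta$ at all levels. The means themselves may vary with $q$, so $Q$ need not be a COSO variable. Use the feature
$$f(T)=\big(|T_0||T_1|,\ \ |T_0|\langle y,T_1\rangle-|T_1|\langle y,T_0\rangle\big).$$
Every $f(T^q)$ is a nonzero multiple of $(1,\delta)$, so all levels are redundant, even when $k=2$. At $a=b=\tfrac12$, table (3) has feature $\tfrac14(1,\tau(T,C))$. Every admitted completion therefore has effect $\delta$, and Theorem 2 certifies $ACE=\delta$.

## V. Related Work

The closest results are the anchor tests of [1]–[3], whose sufficiency arguments correspond to rank one here, and the front-door test of Bhattacharya and Nabi [7]. The proof of Theorem 1 applies Meek's polynomial argument for generic faithfulness [15] to a single mechanism. Rosenbaum [16] argued that agreement between studies with different assignment mechanisms is evidence against bias, and Section IV-B is an exact instance of that idea. Karlsson and Krijthe [17] use many environments to detect hidden confounding. Recovering a variety from monomials evaluated at sample points is a standard technique [18].

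Our interventional tables are the limits used in identification at infinity [19]. Linear combinations across instrument levels appear in [20], and Han and Xu [21] use them together with assumed relations between the two potential outcome distributions. Condition (5) is close to their rank linearity and to the bridge functions of proximal inference [22]. Linear programming bounds with an instrument go back to Balke and Pearl [11]. These works assume that the instrument or proxies are valid and that their structural conditions hold. Theorem 2 assumes neither, and Theorem 3 identifies the best conclusion available without them.

## VI. Conclusion

The anchor test for adjustment sets extends to a rank test that is valid for every background and almost every assignment. With enough anchor levels, it gives the smallest possible set of effects in every algebraic family. It also gives unique effects in models that the causal graph alone does not identify.

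There are four limitations. First, genericity of the assignment is a substantive assumption that ordinary faithfulness does not imply, and it can fail when the propensities follow a low-dimensional model. Second, optimality is relative to Definition 3, so a method that assumes more, such as a valid instrument or faithfulness of all mechanisms, may return a smaller set. Third, the required number of levels can be large. Fourth, spouse anchors are treated only at rank one. Finite-sample rank testing remains to be developed.
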